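\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A one-gadget hardness proof for modular difference logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bj{\o}rner, Blass, Gurevich and Musuvathi proved that satisfiability of
systems of constraints $x+1\leq y$ and $x\leq y-1$ over the residues
modulo a fixed $N\geq 4$ is NP hard. We give a shorter proof, which uses
a single gadget and satisfies it without a case analysis. The proof
works for every $N\geq 3$, and this bound is optimal unless P${}={}$NP.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This note aims to explain, as simply as possible, why it is hard to
decide whether a system of inequalities $x+k\leq y+\ell$ has a solution
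in machine arithmetic. Over the integers the problem is easy
(Section~\ref{sec:IDL}). Its analogue over the residues modulo $N$ is the
satisfiability problem for modular difference logic, or MDL
(Section~\ref{sec:MDL}). It arises when a program analysis has to take
overflow into account.

Bj{\o}rner, Blass, Gurevich and Musuvathi~\cite{BBGM} introduced MDL and
proved that, for each $N\geq4$, satisfiability is NP hard already for the
constraints $x+1\leq y$ and $x\leq y-1$. They reduce from 3-colorability
by means of two gadgets. The vertex gadget is a cycle of three
constraints, which forces at least one of its variables to be maximal.
The edge gadget has six more variables and nine constraints, and
satisfying it takes three cases.

We keep their cycle and the values $N-1,0,1$ that they put on it. The
change is that we always impose the two kinds of constraint
\emph{together}, on the same pair of variables. The resulting relation is
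the strict order with one pair added, from the largest residue to the
smallest. Now \emph{exactly} one variable of the cycle is maximal, so the
cycle itself expresses a one-in-three clause, and no second gadget is
needed. This proves the theorem for all $N\geq3$
(Section~\ref{sec:hard}). The same gadget handles strict inequalities for
$N\geq6$ (Section~\ref{sec:strict}), where \cite{BBGM} requires $N\geq9$
and a second case analysis. Membership in NP is checked in
Section~\ref{sec:NP}.

Gange, S{\o}ndergaard, Stuckey and Schachte~\cite{GSSS} also prove NP
completeness for difference constraints in modular arithmetic. They work
with bounds on the residue of a difference $y-x$, which are not of the two
forms above. Closer to our method is the literature on digraph
homomorphisms. For $N\geq3$ our relation is a semicomplete digraph with at
least two directed cycles, and Bang-Jensen, Hell and
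MacGillivray~\cite{BHM} proved that the homomorphism problem for every
such digraph is NP complete. Small clause gadgets for one-in-three and
not-all-equal satisfiability are familiar in that subject; see also
\cite{DMM,GM}. We claim no novelty for the hardness of this digraph or for
that technique. Our contribution is the observation that the two MDL
constraints define the digraph, and the short direct proof that results.
No theorem of the papers just mentioned is used.

\section{Integer difference logic}\label{sec:IDL}

In integer difference logic (IDL), the variables range over the integers,
and each constraint is an inequality $x-y\leq k$ with an integer constant
$k$. The following classical fact is needed only in
Remark~\ref{rem:infinite}.

\begin{proposition}[\cite{Pratt}]\label{prop:IDL}
There is a polynomial-time algorithm that decides whether a system of IDL
constraints has a solution.
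\end{proposition}

Over the integers, $x+1\leq y$ and $x\leq y-1$ both say that $x<y$, so a
cycle of such constraints has no solution. Modulo $N$, each of them
acquires an exception.

\section{Modular difference logic}\label{sec:MDL}

We use the notation of \cite{BBGM}. Fix a positive integer $N$. Variables
range over the residues $0,1,\dots,N-1$. For an integer $i$, let $i_N$ be
its residue. Write $i\leq_N j$ for $i_N\leq j_N$, and define $<_N$ and
$=_N$ in the same way. Symbols without the subscript have their usual
meaning. An MDL constraint is an inequality
\[
  x+k\ \leq_N\ y+\ell
\]
with variables $x,y$ and integer constants $k,\ell$. The problem MDL-SAT
asks whether a given finite system of these constraints has a solution.

Adding $1$ wraps around only at $N-1$, and then it gives the least
residue. Subtracting $1$ wraps around only at $0$, and then it gives the
greatest residue. Hence
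\begin{align*}
  x+1\leq_N y &\quad\Longleftrightarrow\quad x<y\ \text{ or }\ x=N-1,\\
  x\leq_N y-1 &\quad\Longleftrightarrow\quad x<y\ \text{ or }\ y=0.
\end{align*}
Let the \emph{arrow} $x\to y$ abbreviate the conjunction of these two
constraints. Then
\begin{equation}\label{eq:arrow}
  x\to y \quad\Longleftrightarrow\quad
  x<y\ \text{ or }\ (x,y)=(N-1,0).
\end{equation}

\section{MDL-SAT is NP hard}\label{sec:hard}

An instance of \emph{positive one-in-three satisfiability} is a list of
triples, each consisting of three distinct Boolean variables. The question
is whether some assignment makes exactly one variable of each triple true.
This is a standard NP complete problem; see \cite{Schaefer},
\cite[Problem~LO4]{GJ}, or Remark~\ref{rem:source} below.

\begin{theorem}\label{th:main}
For every $N\geq3$, it is NP hard to decide the satisfiability of systems
of constraints of the forms
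\[
  x+1\ \leq_N\ y \qquad\text{and}\qquad x\ \leq_N\ y-1.
\]
\end{theorem}

\begin{proof}
Given a list of triples, regard its variables as MDL variables. For each
triple $(x,y,z)$, take three fresh variables $a,b,c$ and impose
\begin{equation}\label{eq:gadget}
  a\to b\to c\to a,\qquad a\to x,\quad b\to y,\quad c\to z.
\end{equation}
This takes polynomial time.

Suppose that the system has a solution. By \eqref{eq:arrow}, the values
$a,b,c$ are distinct and, since $a<b<c<a$ is impossible, exactly one of
them is $N-1$. Also by \eqref{eq:arrow}, an arrow starts at $N-1$ if and
only if it ends at $0$. So exactly one of $x,y,z$ is $0$. Declaring a
variable true when its value is $0$ gives the required assignment.

Conversely, suppose that an assignment makes exactly one variable of each
triple true. Give the true variables the value $0$ and the false ones the
value $N-1$. Consider a triple $(x,y,z)$. As \eqref{eq:gadget} is
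cyclically symmetric, we may assume that $x$ is its true variable. Put
$(a,b,c)=(N-1,0,1)$. The two arrows out of $a$ go from $N-1$ to $0$, and
the other four go upward because $0<1<N-1$. So all six hold.
\end{proof}

\begin{remark}\label{rem:source}
A reader who prefers to start from 3-colorability, as in \cite{BBGM}, need
only write that problem in one-in-three form. Take a triple
$(v_0,v_1,v_2)$ for each vertex $v$, to say that $v$ has exactly one
color. Take a triple $(v_i,w_i,e_i)$, with $e_i$ fresh, for each edge
$e=\{v,w\}$ and each color $i$, to say that at most one end of $e$ has
color $i$.
\end{remark}

\begin{remark}
The system constructed in the proof does not depend on $N$, so hardness
persists when $N$ is given with the input. The bound $N\geq3$ is optimal
unless P${}={}$NP. For $N=1$ every MDL constraint holds. For $N=2$ a
constraint involves at most two Boolean variables, and each combination of
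values that it forbids is excluded by a clause with at most two literals.
Thus MDL-SAT reduces to 2-SAT, which is solvable in polynomial time.
\end{remark}

\section{Strict inequalities}\label{sec:strict}

Modulo $N$, one cannot in general pass between strict and non-strict
inequalities by adding $1$ to one side. But two strict inequalities define
an arrow that serves equally well.

\begin{theorem}\label{th:strict}
For every $N\geq6$, it is NP hard to decide the satisfiability of systems
of constraints of the forms
\[
  x+2\ <_N\ y+1 \qquad\text{and}\qquad x\ <_N\ y-1.
\]
\end{theorem}

\begin{proof}
Let $x\to y$ now stand for the conjunction of these two constraints. If
$x=N-1$, the second fails. If $x=N-2$, the second holds just for $y=0$,
and then the first holds too. If $x\leq N-3$, the first says that
$x+2\leq y\leq N-2$, and this implies the second. Therefore
\[
  x\to y \quad\Longleftrightarrow\quad
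  x+2\leq y\leq N-2\ \text{ or }\ (x,y)=(N-2,0).
\]

Impose \eqref{eq:gadget} for each triple. The only arrow that does not go
upward is $N-2\to0$, and no other arrow starts at $N-2$ or ends at $0$.
So, as before, in any solution exactly one of $a,b,c$ is $N-2$, and
exactly one of $x,y,z$ is $0$.

For the converse, give true variables the value $0$ and false ones the
value $N-2$. In a triple whose true variable is $x$, put
$(a,b,c)=(N-2,0,2)$. The arrows that occur are $N-2\to0$, $0\to2$,
$0\to N-2$ and $2\to N-2$. All of them hold when $N\geq6$.
\end{proof}

\section{MDL-SAT is in NP}\label{sec:NP}

For the upper bound we allow the modulus to be given, in binary, with the
input. We also allow any comparison $s\leq_N t$, $s<_N t$ or $s=_N t$, in
which each of the terms $s,t$ is a constant or a variable plus a constant.
This covers all the constraint forms admitted in \cite{BBGM}.

\begin{theorem}\label{th:NP}
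The satisfiability problem for such systems is in NP, whether $N$ is fixed
or given with the input. In particular, the problems in
Theorems~\ref{th:main} and~\ref{th:strict} are NP complete.
\end{theorem}

\begin{proof}
Guess a residue of $\lceil\log_2N\rceil$ bits for each variable, and
evaluate the constraints.
\end{proof}

The longer argument in \cite{BBGM} also provides a solution by integers
whose absolute values are bounded independently of $N$. We neither need
nor reprove that bound.

\begin{remark}\label{rem:infinite}
An infinite modulus is considered in \cite{BBGM} as well: the domain is the
set of integers, ordered as $0,1,2,\dots,-2,-1$. The proof of
Theorem~\ref{th:main} applies to this order, with $-1$ in place of $N-1$.
For membership in NP, guess which terms of the system are negative. A
comparison between a negative and a nonnegative term is decided by the
guess, and every other comparison has its usual integer meaning. These
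remaining comparisons and the guessed sign conditions form an IDL system,
once a new variable is introduced to stand for $0$. That is legitimate
because the solutions of an IDL system are closed under adding a common
integer to all variables. Now apply Proposition~\ref{prop:IDL}.
\end{remark}

\end{document}
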